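# A Sharp Threshold for Superlinear Convergence of Softmax Policy Gradient with Log-Loss Line-Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact softmax policy gradient (PG) with the Armijo line-search on the logarithm of the sub-optimality, introduced by Lu et al. (2024). The best known guarantee for this method, and for the standard Armijo line-search, is $O(\ln(1/\epsilon))$ iterations. We show that its true rate depends sharply on the Armijo parameter $h$. For every MDP with $S$ states, $A$ actions and a unique optimal policy, the threshold is $h^*=\frac{A}{2S(A-1)}$, whatever the rewards, transitions and discount factor. Below it, a number of iterations polynomial in $\ln\ln(1/\epsilon)$ suffices from any initialization, and for small $h$ the worst-case degree is exactly $S-1$. The worst-case local complexity is $\Theta(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$ at the threshold and $\Theta(\ln(1/\epsilon))$ above it. In contrast, the standard Armijo line-search is never faster than linear. Finally, we attain the superlinear rate without knowing the optimal value.

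## 1 Introduction

Tabular softmax PG with exact gradients is a standard model for studying step-size selection in policy optimization. A constant step-size needs $\Theta(1/\epsilon)$ iterations to find an $\epsilon$-optimal policy (Mei et al., 2020). Normalization (Mei et al., 2021), advantage-dependent step-sizes (Liu et al., 2024) and sign descent (Vaswani et al., 2026) reduce this to $O(\ln(1/\epsilon))$.

Lu et al. (2024) obtained the same linear rate by applying Armijo's test to the *log-loss* $\ln(f^*-f)$, which requires the optimal value $f^*$. Vaswani & Babanezhad (2025) then proved a linear rate for the standard test, which does not. This seems to make the log-loss test obsolete, but both results are only upper bounds. We ask: *how fast is the log-loss line-search really, and does the logarithm gain anything?*

Faster-than-linear rates are known for mirror-ascent methods, which change the update direction (Xiao, 2022; Asad et al., 2024). They are also known for logistic regression with prescribed large steps (Zhang et al., 2025; Musat & Boumal, 2026). We are not aware of such a rate for softmax PG with a line-search.

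**Contribution 1**: In Section 3, we prove that for $h<h^*$ the unmodified method of Lu et al. needs only $\mathrm{poly}(\ln\ln(1/\epsilon))$ iterations. The standard test needs $\Omega(\ln(1/\epsilon))$ iterations on every instance.

**Contribution 2**: Lu et al. ask whether $f^*$ can be removed from their method. We give a test that removes it and keeps the superlinear rate.

**Contribution 3**: In Section 4, we prove that the threshold is sharp on every MDP, and determine the worst-case local complexity at and above it.

| Line-search | Iterations | Reference |
|---|---|---|
| Log-loss | $O(D)$ | Lu et al. (2024) |
| Standard | $O(D)$ | Vaswani & Babanezhad (2025) |
| Standard | $\Omega(D)$ | Proposition 2 |
| Log-loss, $h<\frac1{2S}$ | $\Theta((\ln D)^{S-1})$ | Theorems 1, 3 |
| Log-loss, $h<h^*$ | $O((\ln D)^{S(A-1)-1})$ | Theorem 1 |
| Log-loss, $h=h^*$ | $\Theta(D/\ln D)$ | Theorem 4 |
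| Log-loss, $h>h^*$ | $\Theta(D)$ | Theorem 5 |

*Table 1: Dependence on $D=\ln(1/\epsilon)$ under exact backtracking. The log-loss lower bounds are worst-case over near-optimal initializations.*

## 2 Problem Setup & Background

Consider an MDP with $S$ states, $A\ge2$ actions, rewards in $[0,1]$, discount factor $\gamma\in[0,1)$ and initial distribution $\rho$. Bandits are the case $S=1$, $\gamma=0$. We write $V^\pi,Q^\pi,A^\pi$ for the value, action-value and advantage functions, and $d^\pi$ for the discounted state distribution. For $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, let $f(\theta)=V^{\pi_\theta}(\rho)$ and $\delta(\theta)=f^*-f(\theta)$. The function $f$ is $L$-smooth with $L=8/(1-\gamma)^3$ (Mei et al., 2020), and
$$[\nabla f(\theta)]_{s,a}=\tfrac{1}{1-\gamma}\,d^{\pi_\theta}(s)\,\pi_\theta(a|s)\,A^{\pi_\theta}(s,a).$$

Like Lu et al., we assume that (i) $\rho_{\min}:=\min_s\rho(s)>0$ and (ii) each state has a unique optimal action $a^*(s)$. Then $\delta>0$ and $\nabla f\neq0$ everywhere.

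**Update 1** (Softmax PG). $\theta_{t+1}=\theta_t+\eta_t\nabla f(\theta_t)$.

For $h\in(0,1)$ and $\theta^+=\theta+\eta\nabla f(\theta)$, the standard (Armijo, 1966) and log-loss conditions are
$$\delta(\theta^+)\le\delta(\theta)-h\eta\|\nabla f(\theta)\|^2,\tag{1}$$
$$\ln\delta(\theta^+)\le\ln\delta(\theta)-h\eta\|\nabla f(\theta)\|^2/\delta(\theta).\tag{2}$$
Backtracking with factor $\beta\in(0,1)$ returns the largest accepted $\eta$ in $\{\eta_{\max}\beta^k:k\ge0\}$. *Exact backtracking*, denoted $\beta=1$, returns the largest accepted $\eta\le\eta_{\max}$. Lu et al. set $\eta_{\max}=C/\epsilon$ for a constant $C>0$. We allow any finite $\eta_{\max}\ge C/\epsilon$.

Let $T(\theta_1,\epsilon)$ be the first $t$ with $\delta(\theta_t)\le\epsilon$. For a small constant $\bar\delta>0$, depending only on the MDP, $h$ and $\beta$, the *local complexity* is
$$N(\epsilon):=\sup\{T(\theta_1,\epsilon):\delta(\theta_1)\le\bar\delta\}.$$
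Throughout,
$$D:=\ln(1/\epsilon),\qquad n:=S(A-1),\qquad h^*:=\tfrac12\left(\tfrac1n+\tfrac1S\right)=\tfrac{A}{2S(A-1)}.$$
Asymptotic notation refers to $\epsilon\to0$. Hidden constants may depend on the MDP, $h$, $\beta$ and $C$, but not on $\eta_{\max}$.

## 3 Superlinear Convergence below the Threshold

We first reduce global bounds to local ones.

**Proposition 1.** *For each line-search in this paper and each $\theta_1$, there is a $T_0$, independent of $\epsilon\in(0,1)$ and $\eta_{\max}$, with $\delta(\theta_{T_0})\le\bar\delta$. Hence $T(\theta_1,\epsilon)\le T_0+N(\epsilon)$.*

**Theorem 1.** *Assuming (i) and (ii), Update 1 with condition (2) satisfies:*

*(a) if $h/\beta<h^*$, then $N(\epsilon)=O\big((\ln\ln(1/\epsilon))^{n-1}\big)$;*

*(b) if $h/\beta<\frac1{2S}$, then $N(\epsilon)=O\big((\ln\ln(1/\epsilon))^{S-1}\big)$.*

For bandits with $h/\beta<1/2$, the number of iterations is therefore bounded independently of $\epsilon$.

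Near the optimum, the log-loss is close to a log-sum-exp of $n$ coordinates, one for each sub-optimal state-action pair. Ji & Telgarsky (2021) use the same structure for the exponential loss. Per unit of rescaled step-size, the *average* coordinate falls by about $2h^*$. The line-search stops when the *largest* coordinate has fallen by at most about $2h$ per unit. If $h<h^*$, the coordinates must spread apart. A coordinate left far behind no longer restricts the step, and we induct on the number of remaining coordinates.

The logarithm is essential for this effect.

**Proposition 2.** *With condition (1), $T(\theta_1,\epsilon)=\Omega(\ln(1/\epsilon))$ for every $h$, $\beta$ and $\theta_1$.*

Knowledge of $f^*$ is not essential. Define the computable quantity
$$\hat\delta(\theta):=\tfrac1{1-\gamma}\textstyle\sum_s d^{\pi_\theta}(s)\max_aA^{\pi_\theta}(s,a).$$

**Theorem 2.** *Suppose a step-size is accepted when it satisfies (1), or satisfies (2) with $\hat\delta$ in place of $\delta$. Then both bounds of Theorem 1 hold.*

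Next, we show that the condition on $h$ cannot be relaxed.

## 4 Sharpness of the Threshold

This section considers condition (2) with $\beta=1$. Each theorem holds for *every* MDP satisfying (i) and (ii).

**Theorem 3.** *If $h<h^*$, then $N(\epsilon)=\Omega\big((\ln\ln(1/\epsilon))^{S-1}\big)$.*

This matches Theorem 1 when $h<\frac1{2S}$, and for all $h<h^*$ when $A=2$. The slow trajectories behave like a counter with $S-1$ digits.

**Theorem 4.** *If $h=h^*<1$, then $N(\epsilon)=\Theta\big(\ln(1/\epsilon)/\ln\ln(1/\epsilon)\big)$.*

**Theorem 5.** *If $h^*<h<1$, then $N(\epsilon)=\Theta(\ln(1/\epsilon))$. If $h$ is close enough to $h^*$, a single initialization needs $\Omega(\ln(1/\epsilon))$ iterations for all small $\epsilon$.*

Above the threshold, the obstruction is a periodic orbit on which the sub-optimal actions take turns dominating the error.

All three regimes occur at $h=1/2$, the value in the experiments of Lu et al. Bandits are below the threshold, MDPs with $S=A=2$ are at it, and all other MDPs are above it. The customary choice $h=10^{-4}$ (Nocedal & Wright, 2006) is below it whenever $S\le5000$.

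## 5 Discussion

The known linear rate for the log-loss line-search is tight exactly when $h>h^*$. For $h<h^*$, the method is exponentially faster than that bound.

These results concern the dependence on $\epsilon$ for a fixed MDP. We do not quantify $T_0$, and the global phase of softmax PG can be very long (Li et al., 2021). They also describe a line-search rather than an optimal algorithm: a method that knows it is near the optimum can skip the test and take one huge step (Lemma 2(d)). Three questions remain open: the exact exponent for $\frac1{2S}\le h<h^*$ with $A\ge3$, the rate from typical initializations, and lower bounds for $\beta<1$.

# Supplementary Material

**Organization of the Appendix.** Appendix A introduces coordinates and analyzes one iteration. Appendices B and C contain the proofs for Sections 3 and 4.

## A Definitions and Local Estimates

Index the $n$ sub-optimal pairs by $i=(s,a)$, and set
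$$c_i=\tfrac{d^{\pi^*}(s)}{1-\gamma}\big(V^*(s)-Q^*(s,a)\big)>0,\qquad z_i=\theta(s,a)-\theta(s,a^*(s))+\ln c_i.$$
The policy is a function of $z\in\mathbb R^n$, and every $z$ is attained. Write
$$\omega_i=e^{z_i},\qquad R=\textstyle\sum_i\omega_i,\qquad p=\omega/R,\qquad \ell=\ln\delta,\qquad w=\nabla_z\ell.$$

Let $K$ be the Gram matrix of the vectors $\nabla_\theta z_i$. Thus $K_{ii}=2$, $K_{ij}=1$ for distinct pairs in the same state, and $K_{ij}=0$ otherwise. Each column sums to $A=2h^*n$. If a probability vector $u$ has support size $n'$ and state marginals $\bar u$, then
$$\tfrac1{n'}+\tfrac1S\ \le\ u^\top Ku=\|u\|^2+\|\bar u\|^2\ \le\ 1+\|u\|_\infty.\tag{3}$$

With the rescaled step-size $\tau=\eta\delta$, Update 1 moves $z$ to $z(\tau)=z-\tau Kw$. Condition (2) becomes
$$E(\tau):=\ell(z(\tau))-\ell(z)+h\tau\,w^\top Kw\le0.$$
Let $\psi(\tau):=-\frac{d}{d\tau}\ell(z(\tau))=w(z(\tau))^\top Kw$, so that $E'=h\,w^\top Kw-\psi$.

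**Lemma 1.** *We have $\delta=F(\omega)$, where $F$ is analytic near $0$, $F(0)=0$ and $\nabla F(0)=\mathbf 1$. There is a $c_0$ such that, whenever $\delta$ or $R$ is small enough,*
$$|\ell-\ln R|\le c_0\delta,\qquad|\ln(w_i/p_i)|\le c_0\delta\quad\text{for all }i.$$

*Proof.* By the performance difference lemma,
$$\delta=\tfrac1{1-\gamma}\textstyle\sum_{i=(s,a)}d^\pi(s)\,\pi(a|s)\,\big(V^*(s)-Q^*(s,a)\big).$$
Here $\pi(a|s)=(\omega_i/c_i)\big/\big(1+\sum_{j\text{ in state }s}\omega_j/c_j\big)$, and $d^\pi$ is analytic in $\pi$ near $\pi^*$. This gives the claims about $F$. Since $d^\pi\ge(1-\gamma)\rho$, we have $\delta\to0$ if and only if $R\to0$. The estimates follow from $F=R(1+O(R))$ and $w_i=\omega_i\,\partial_iF/F$. ∎

Put $\xi=c_0\bar\delta$. Choose $\bar\delta\le1$ so small that Lemma 1 applies, $8\xi\le\min\{1,\ln(1/h)\}$, and (6) below holds in each of its finitely many uses. When $\delta\le\bar\delta$, Lemma 1 and (3) give
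$$w>0,\qquad 0<(Kw)_i\le3,\qquad h^*\le w^\top Kw\le2e^{2\xi}.$$
Hence $\ell$, $R$ and every $z_i$ decrease along the ray $z(\tau)$, and the ray stays in $\{\delta\le\bar\delta\}$. Call a step *capped* if $\eta_t=\eta_{\max}$.

**Lemma 2.** *Let $\epsilon<\delta_t\le\bar\delta$ and $\tau_0=\frac16\ln(1/h)$. Under condition (2):*

*(a) $E(\tau)\le0$ for $\tau\le\tau_0$, so an uncapped step has $\tau_t\ge\beta\tau_0$.*

*(b) $\ell_t-\ell_{t+1}\ge c_*:=hh^*\min\{\beta\tau_0,C\}$.*

*(c) An uncapped step has $\ell_t-\ell_{t+1}\le(h/\beta)\,\tau_t\,w_t^\top Kw_t$, with equality if $\beta=1$.*

*(d) A capped step gives $\delta_{t+1}\le n\epsilon/C$.*

*(e) $\psi(\tau')\le e^{2c_0\delta_t}\psi(\tau)$ for $\tau'\ge\tau$. So a root $\tau$ of $E$ with $e^{2c_0\delta_t}\psi(\tau)<h\,w_t^\top Kw_t$ is the largest solution of $E\le0$.*

*Proof.* (a) Since $R$ decreases along the ray, $p_i(z(\tau))\ge e^{-3\tau}p_i$. Hence $\psi(\tau)\ge e^{-2\xi-3\tau}w^\top Kw\ge h\,w^\top Kw$ for $\tau\le\tau_0$.

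(b) A capped step has $\tau_t\ge C$, so always $\tau_t\ge\min\{\beta\tau_0,C\}$. Apply (a) at this lower bound, and use that $\ell$ decreases along the ray.

(c) If $\beta=1$, continuity gives $E(\tau_t)=0$. If $\beta<1$, then $E(\tau_t/\beta)>0$ and $\ell_{t+1}\ge\ell(z(\tau_t/\beta))$.

(d) We have $\delta(Kw)_i\ge2\delta w_i\ge\omega_i$. So the new value of $\omega_i$ is at most $\omega_ie^{-\eta_{\max}\omega_i}\le1/(e\,\eta_{\max})$. Sum over $i$ and use $\delta\le e^\xi R$.

(e) The derivative of $p(z(\tau))^\top Kw$ is minus a variance, so this function is non-increasing. By Lemma 1, it is within a factor $e^{c_0\delta_t}$ of $\psi$. ∎

Part (b) gives $N(\epsilon)=O(D)$ for every $h$. By (b) and (d), only $O(1)$ iterations remain after a capped step.

A *run* is a set of consecutive uncapped iterations with $\epsilon<\delta_t\le\bar\delta$. Coordinate $i$ is *dormant* at time $t$ if $z_{t,i}\le\ell_t-G_0$, for a constant $G_0$ chosen in Lemma 3. A dormant coordinate has $w_{t,i}\le e^{2\xi-G_0}$.

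For the lower bounds, let $\mathcal F(z)=z(\tau)$, where $\tau$ is the largest solution of $E\le0$, when it exists. For $\beta=1$, the algorithm follows $\mathcal F$ as long as $\tau_t/\delta_t\le C/\epsilon$.

An *ideal step from $i$ to $j\ne i$ with margin $G$* is a move $z'=z-\tau Ke_i$ with $0<\tau\le e^{G/4}$ such that:

- $z_i\le-G$, and $z_i$ exceeds all other entries of $z$ by at least $G$;
- $z'_j=z_i-2h\tau$, and $z'_j$ exceeds all other entries of $z'$ by at least $G$.

**Cyclic labels.** For $k\le S$ and $m\le A-1$, pick $k$ states and $m$ sub-optimal actions in each. Label these pairs by $\mathbb Z_{km}$, with label $j$ in state $j\bmod k$. On these pairs, $K$ is invariant under the cyclic shift. Put $\kappa_{k,m}=\frac1{km}+\frac1k$, so that $\kappa_{S,A-1}=2h^*$. For a probability vector $u$ on $\mathbb Z_{km}$ and $0\le j\le km$, define
$$g_j(u):=\sum_{i=1}^j\big(\kappa_{k,m}-(Ku)_i\big)=\Big[\frac j{km}-\sum_{i=1}^ju_i\Big]+\sum_{s=1}^{j\bmod k}\Big(\frac1k-\bar u_s\Big).\tag{4}$$
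Then $g_0=g_{km}=0$, and for all $j\in\mathbb Z_{km}$,
$$g_j(u)+(Ku)_j=g_{j-1}(u)+\kappa_{k,m}.\tag{5}$$

## B Proofs in Section 3

### B.1 Proof of Proposition 1

Condition (1) holds for $\eta\le2(1-h)/L$, and it implies (2). Hence all three line-searches return $\eta_t\ge\underline\eta:=\min\{C,2\beta(1-h)/L\}$.

The performance difference lemma gives $\hat\delta\ge\rho_{\min}\max_{s,a}A^\pi(s,a)\ge(1-\gamma)\rho_{\min}\delta$. So if $\delta_{t+1}>\bar\delta$, each acceptance condition bounds $\eta_t$ above by a continuous function of $\theta_t$. For example, (2) gives $\eta_t\le\delta_t^2/(h\bar\delta\|\nabla f(\theta_t)\|^2)$.

Suppose that for every $T$, some choice of $\epsilon$ and $\eta_{\max}$ gives $\delta_T>\bar\delta$. By induction on $t<T$, the pair $(\theta_t,\eta_t)$ lies in a compact set that depends on $t$ but not on $T$. A diagonal argument yields an infinite sequence obeying Update 1 with $\eta_t\ge\underline\eta$ and $\delta_t\ge\bar\delta$. This contradicts Lemma 4. ∎

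### B.2 Proof of Theorem 1

By Lemma 2, it suffices to bound the length of a run. We apply Lemma 3.

For (a), take the $n$ singletons as blocks and $\kappa=2h^*$. For a probability vector $U$, (3) gives $\max_{i\in\operatorname{supp}U}(KU)_i\ge U^\top KU\ge2h^*$.

For (b), take one block per state and $\kappa=1/S$. In a state of largest mass, every pair $i$ has $(KU)_i\ge\|U\|_1/S$. ∎

### B.3 Proof of Proposition 2

Condition (1) forces $\eta_t\le\delta_t/(h\|\nabla f(\theta_t)\|^2)$. So $\theta_{T_0}$ lies in a compact set independent of $\eta_{\max}$, and $\delta_{T_0}$ is bounded away from zero. For $t\ge T_0$, the same inequality reads $h\tau_tw_t^\top Kw_t\le1$. The bound in Lemma 2(e) concerns only the ray, and gives $\psi\le e^{2\xi}w_t^\top Kw_t$. Hence $\ell_t-\ell_{t+1}\le2/h$. ∎

### B.4 Proof of Theorem 2

Near $\omega=0$, the maximum in $\hat\delta$ is attained at $a^*(s)$, and
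$$A^\pi(s,a^*(s))=\textstyle\sum_{a\ne a^*(s)}\pi(a|s)\big(Q^\pi(s,a^*(s))-Q^\pi(s,a)\big).$$
So $\hat\delta$ is also analytic in $\omega$, with value $0$ and gradient $\mathbf 1$ at the origin.

Redefine $\ell=\ln\hat\delta$, $\tau=\eta\hat\delta$, $w=\nabla_z\delta/\hat\delta$ and $\psi(\tau)=\nabla_z\ell(z(\tau))^\top Kw$. The update is still $z-\tau Kw$, and the modified condition (2) is still $E\le0$. After enlarging $c_0$, the estimates of Lemma 1 hold for $\ell$, $\ln\delta$, $w$ and $\nabla_z\ell$.

The proofs of Lemma 2(a)–(d), apart from the equality in (c), use only one property of the line-search: every *rejected* step has $E>0$. This remains true, so those parts hold with $C/2$ in place of $C$ in (b). Lemma 3 and Appendix B.2 use nothing else. ∎

### B.5 Additional Lemmas

**Lemma 3.** *Fix a family of disjoint sets of coordinates, called blocks, and $\kappa>2h/\beta$. Suppose that for every nonzero $U\ge0$ supported on their union, some block $B$ meeting $\operatorname{supp}U$ has $(KU)_i\ge\kappa\|U\|_1$ for all $i\in B$. Then, for small $\bar\delta$ and large $G_0$, a run in which all coordinates outside some $k$ blocks stay dormant has $O((\ln D)^{k-1})$ iterations.*

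*Proof.* Choose $\nu>0$, $\xi$ and $G_0$ such that
$$\kappa\big(e^{-\xi}-ne^{2\xi-G_0}\big)\ge(1+2\nu)(2h/\beta)e^{2\xi}.\tag{6}$$
Let $N_k$ be the maximum length of such a run. Since $\|w\|_1\ge e^{-\xi}$, the coordinates cannot all be dormant, so $N_0=0$.

Take such a run starting at $t_0$, and put $P_t=\ell_{t_0}-\ell_t\le D$. Fix $t>t_0$ in the run. Let $U$ be the restriction of $\sum_{t_0\le r<t}\tau_rw_r$ to the $k$ blocks. By dormancy and Lemma 2(c),
$$\|U\|_1\ge\big(e^{-\xi}-ne^{2\xi-G_0}\big)\textstyle\sum_r\tau_r,\qquad P_t\le(2h/\beta)e^{2\xi}\textstyle\sum_r\tau_r.$$
The entries of $K$ are nonnegative, so $z_{t_0}-z_t\ge KU$. By (6) and the hypothesis, one of the $k$ blocks, $B$, satisfies
$$z_{t,i}\le\ell_{t_0}+\xi-(1+2\nu)P_t\qquad\text{for all }i\in B.$$
Coordinates never increase. So at every $t'\ge t$ with $P_{t'}\le(1+\nu)P_t$, we have $z_{t',i}\le\ell_{t'}+\xi-\nu P_t$ for $i\in B$.

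If $P_t\ge P_*:=\max\{1,(G_0+\xi)/\nu\}$, then $B$ is dormant at all these times, so there are at most $N_{k-1}$ of them. The iterations with $P_t\ge P_*$ are covered by at most $1+\log_{1+\nu}D$ such groups. By Lemma 2(b), at most $1+P_*/c_*$ iterations have $P_t<P_*$. Therefore
$$N_k\le1+P_*/c_*+(1+\log_{1+\nu}D)\,N_{k-1},$$
and the claim follows by induction. ∎

The next lemma is due to Liu et al. (2024), extending Agarwal et al. (2021). We include a short proof.

**Lemma 4.** *If $\inf_t\eta_t>0$, then Update 1 gives $\delta_t\downarrow0$.*

*Proof.* Let $x_t(a)=\pi_t(a|s)A^{\pi_t}(s,a)$, so $\sum_ax_t(a)=0$. The next policy at $s$ is proportional to $\pi_t(a|s)e^{bx_t(a)}$ for some $b>0$. Since $xe^{bx}\ge x$, it has nonnegative expected advantage. So the values increase to a limit.

If the limit is not optimal, there are $s$, $a^+$ and $\alpha>0$ with $A^{\pi_t}(s,a^+)\ge\alpha$ for all large $t$. Call $a$ *negligible* if $\pi_t(a|s)\le\frac{\alpha(1-\gamma)}A\pi_t(a^+|s)$. In that case $|x_t(a)|\le x_t(a^+)/A$, so $a$ stays negligible. Hence the set $B$ of non-negligible actions other than $a^+$ is eventually constant, and $\sum_{a\in B}x_t(a)<0$.

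Thus $B$ is nonempty and the sum of its logits decreases. Each of these logits exceeds $\theta_t(s,a^+)$ minus a constant, and $\theta_t(s,a^+)$ increases. So the logits of $B\cup\{a^+\}$ are bounded, and $\pi_t(a^+|s)$ is bounded away from zero. Then $\theta_t(s,a^+)$ grows by at least a fixed amount per step, a contradiction. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 3

The case $S=1$ is trivial. Let $S\ge2$, $m=S-1$ and $\lambda=h/(1-h)$. Since $h<h^*\le1/S$, we have $m\lambda<1$. Choose one sub-optimal pair in each state and call it a *token*. We construct ideal steps between tokens, backwards in time.

Record the distances from the highest token to the others in slots $b_1,\dots,b_m$. *Move $k$* lifts the token in slot $k$ to height $\lambda b_k$ above the current leader, and the old leader takes slot $k$. So $b_k$ becomes $\lambda b_k$, and every other slot grows by $\lambda b_k$. In forward time, the lifted token falls by $2\tau=b_k/(1-h)$ and the maximum falls by $\lambda b_k=2h\tau$, as an ideal step requires.

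Define sequences of moves by concatenation:
$$\mathcal W_{k,H}=(k)\;\mathcal W_{k-1,H-1}\;\mathcal W_{k,H-1},$$
with $\mathcal W_{k,H}$ empty if $k=0$ or $H=0$. By Pascal's rule, its length is $\sum_{j=1}^k\binom Hj$.

If all slots are at least $G$ and $b_k\ge G\lambda^{-H}$, then all slots stay at least $G$ during $\mathcal W_{k,H}$. This follows by induction on $H$: after the first move every slot is at least $G\lambda^{-(H-1)}$, and $\mathcal W_{k-1,H-1}$ does not decrease $b_k$.

Take $G=\lambda^{-H}$, start with all slots equal to $G^2$, and apply $\mathcal W_{m,H}$. It has $T=\Theta(H^{S-1})$ moves. Move $k$ lowers the sum of the slots by $(1-m\lambda)b_k$, so the values of $\tau$ sum to $O(G^2)$.

Reverse time, and translate so that the first leader is at $-G$. All tokens then stay above $-cG^2$ for a constant $c$. Start the remaining coordinates at $-cG^2-G$; they can only decrease. We obtain $T$ consecutive ideal steps with margin $G$.

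Run $\mathcal F$ from the same initial point. By Lemma 5, its distance from the ideal path is at most $e^{O(T)}e^{-G/2}$. This tends to zero, because $T$ is polynomial in $H$ and $G$ is exponential in $H$. Hence $\delta_1\le\bar\delta$, $\delta_{T+1}\ge e^{-O(G^2)}$, and $\tau_t/\delta_t\le e^{O(G^2)}$ for $t\le T$.

Choose the largest $H$ with $G^3\le D$. For small $\epsilon$, the cap is inactive and $\delta_{T+1}>\epsilon$. Since $H=\Theta(\ln D)$, the theorem follows. ∎

### C.2 Proof of Theorem 4

Since $h^*<1$, we have $n\ge2$.

**Upper bound.** After $O(\ln D)$ iterations, $\delta_t\le1/D$. It suffices to bound the run starting there, with its last iteration removed. On it, $\sum_t\tau_t\le D/(hh^*)$ by Lemma 2(c).

Let $\Psi_t=\ell_t-\frac1n\sum_iz_{t,i}\ge-\xi$ and $q_t=1-\|p_t\|_\infty$. Using $h=h^*$, Lemma 2(c) and (3),
$$\Psi_{t+1}-\Psi_t=h\tau_t\big(2\|w_t\|_1-w_t^\top Kw_t\big)\ge h\tau_tq_t-O(\tau_t/D).$$
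The error terms sum to $O(1)$.

Call a step *short* if $\tau_t\le\frac1{12}\ln D$. Only $O(D/\ln D)$ steps are not short. Fix $c\in(0,\frac14)$ with $(1-2c)^2>\sqrt h$. We claim that a short step has $q_t\ge cD^{-1/4}$.

Otherwise, let $i$ be the largest coordinate. For $\tau\le\tau_t$, we have $1-p_i(z(\tau))\le e^{3\tau}q_t/(1-q_t)\le2c$. Hence
$$\psi(\tau)\ge2e^{-2\xi}(1-2c)^2>2he^{2\xi}\ge h\,w_t^\top Kw_t.$$
This gives $E(\tau_t)<0$, contradicting Lemma 2(c).

Since $\tau_t\ge\tau_0$, after $\lceil D^{3/4}\rceil$ short steps we have $\Psi_t\ge c'\sqrt D$ for the rest of the run, where $c'>0$ is a constant. At each later time, some coordinate lies at least $c'\sqrt D$ below $\ell_t$. It stays dormant while $\ell$ falls by a further $c'\sqrt D-G_0$.

The remaining iterations therefore split into $O(\sqrt D)$ runs, each with a permanently dormant coordinate. By (3), Lemma 3 applies to the other $n-1$ singletons with $\kappa=\frac1{n-1}+\frac1S>2h$. In total,
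$$N(\epsilon)=O\big(D/\ln D+D^{3/4}+\sqrt D\,(\ln D)^{n-2}\big)=O(D/\ln D).$$

**Lower bound.** Use cyclic labels with $(k,m)=(S,A-1)$. For large $T$, put
$$G=2(n+1)\ln T,\qquad\tau=nG,\qquad z_j=-G-\tau g_j(e_0).$$
By (4), $g_j(e_0)\ge1/n$ for $j\ne0$. By (5), $z'=z-\tau Ke_0$ satisfies $z'_j=z_{j-1}-2h\tau$. So this is an ideal step from $0$ to $1$ with margin $G$, and its cyclic shifts form an infinite ideal path.

Let $y_t$ be the deviation of a true trajectory from this path, with the shifts undone. By Lemma 5, for $\|y_t\|_\infty\le1$,
$$y_{t+1}=My_t+r_t(y_t),$$
where $M$ is a fixed matrix and the $r_t$ are continuous with $\|r_t\|_\infty=O(T^{-n-1})$.

We find a bounded solution by the Lyapunov–Perron method. Let $\Pi_1$ and $\Pi_2$ be the spectral projections of $M$ for eigenvalues of modulus $\le1$ and $>1$. For $1\le t\le T+1$, define
$$\Gamma(y)_t=\sum_{1\le u<t}M^{t-1-u}\Pi_1r_u(y_u)-\sum_{t\le u\le T}M^{t-1-u}\Pi_2r_u(y_u),$$
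where negative powers act on the range of $\Pi_2$. Every matrix here has norm $O(T^{n-1})$, so $\|\Gamma(y)_t\|_\infty=O(1/T)$. By Brouwer's theorem, $\Gamma$ has a fixed point in the unit cube, and a fixed point solves the recursion.

This trajectory of $\mathcal F$ has $\delta_1\le\bar\delta$, $\delta_{T+1}\ge e^{-O(T\ln T)}$ and $\tau_t/\delta_t\le e^{O(T\ln T)}$. Taking $T$ to be a small multiple of $D/\ln D$ completes the proof. ∎

### C.3 Proof of Theorem 5

The upper bound is Lemma 2(b). For the lower bound, use coordinates $(R,p)$.

By Lemma 1, $F(Rp)=R\,\phi(R,p)$ with $\phi$ analytic and $\phi(0,p)=1$. Also, $w_i=p_i\,\partial_iF(Rp)/\phi(R,p)$ is analytic and equals $p_i$ at $R=0$. With $Z=\sum_ip_ie^{-\tau(Kw)_i}$, a step of size $\tau$ gives
$$R'=RZ,\qquad p_i'=p_ie^{-\tau(Kw)_i}/Z,\qquad E=\ln Z+\ln\frac{\phi(R',p')}{\phi(R,p)}+h\tau\,w^\top Kw.$$
These formulas are analytic across $R=0$ and across the faces $p_i=0$.

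Take $k,m,u,\tau_*$ from Lemma 6, and extend $u$ by zeros. At $(R,p)=(0,u)$, identity (5) gives
$$u_je^{-\tau_*(Ku)_j}=u_{j-1}e^{-\tau_*\kappa_{k,m}}.$$
So $Z=e^{-\tau_*\kappa_{k,m}}$, $E(\tau_*)=0$, and $p'$ is the cyclic shift of $u$. The shifts of $(0,u)$ thus form a periodic orbit.

At each point of the orbit, $E$ is convex in $\tau$, with $E(0)=0$ and $E'(0)<0$. Hence $E'(\tau_*)>0$. The implicit function theorem extends $\tau_*$ to a smooth root $\tau(R,p)$ near the orbit. By Lemma 2(e), this root is the step taken by $\mathcal F$ at nearby points with $R>0$ and $p>0$.

So $\mathcal F$ extends to a smooth map near the orbit. Let it be $\Lambda$-Lipschitz, with $\Lambda\ge2$, on balls of a small radius $r$ around the orbit points. Start from $R_1=r\Lambda^{-T}$ and a strictly positive $p_1$ within $r\Lambda^{-T}$ of $u$, using the maximum norm. The trajectory stays in these balls for $T$ steps, and $\tau_t$ stays bounded. Therefore $\delta_{T+1}\ge e^{-O(T)}$ and $\tau_t/\delta_t\le e^{O(T)}$. Taking $T$ to be a small multiple of $D$ gives $N(\epsilon)=\Omega(D)$.

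For $h$ close to $h^*$, the vector $u$ has full support. Consider the Jacobian of $\mathcal F^n$ at its fixed point $(0,u)$. The covector $dR$ is a left eigenvector with eigenvalue $Z^n<1$. So $dR$ does not vanish on the generalized eigenspace of the eigenvalues of modulus below $1$.

The stable manifold theorem (Hirsch et al., 1977, §5) gives a local manifold tangent to this eigenspace whose points converge to the fixed point; hyperbolicity is not required. This manifold contains a point with $R>0$ and $p>0$. From that point $\tau_t\to\tau_*$, so $\delta_t\ge e^{-O(t)}$ for all $t$, and the cap is inactive for $\Omega(D)$ iterations. ∎

### C.4 Additional Lemmas

**Lemma 5.** *Consider an ideal step $z\to z'$ from $i$ to $j$ with a large enough margin $G$, and let $a=2h-K_{ij}$. Then $\mathcal F$ is defined and continuous on $\{z+y:\|y\|_\infty\le1\}$, uses a step $\tau+O(1)$, and satisfies*
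$$\mathcal F(z+y)=z'+y-\frac{y_i-y_j}{a}Ke_i+O(e^{-G/2}).$$

*Proof.* We have $a\tau=z_i-z_j\ge G$, so $a>0$. By Lemma 1, at $z+y$,
$$\delta=O(e^{-G}),\qquad\ell=z_i+y_i+O(e^{-G}),\qquad w=e_i+O(e^{-G}).$$
For $|\sigma|\le3/a$, the step $\tau+\sigma$ leads to $z'+y-\sigma Ke_i+O(e^{-3G/4})$. At this point, coordinate $j$ leads by $G-O(1)$. Hence
$$E(\tau+\sigma)=a\sigma+y_j-y_i+O(e^{-3G/4}),\qquad E'(\tau+\sigma)=a+O(e^{-G}).$$
So $E$ has a unique root in this range. It depends continuously on $y$ and lies at $\sigma=(y_i-y_j)/a+O(e^{-3G/4})$. By Lemma 2(e), it is the largest solution of $E\le0$. ∎

**Lemma 6.** *For every $h\in(h^*,1)$, there are $k\le S$, $m\le A-1$, $\tau_*>0$ and a probability vector $u$ on $\mathbb Z_{km}$ such that*
$$h\,u^\top Ku=\kappa_{k,m},\qquad u_j=u_0e^{-\tau_*g_j(u)}\quad\text{for all }j.$$
*For $h$ close enough to $h^*$, we have $(k,m)=(S,A-1)$.*

*Proof.* **Choice of $(k,m)$.** Take a coordinatewise minimal pair with $\kappa:=\kappa_{k,m}<2h$. For $h$ near $h^*$, the only such pair is $(S,A-1)$. Since $\kappa_{1,1}=2$, we have $km\ge2$.

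Put $\alpha=1-\kappa/(2h)>0$, so the first equation reads $u^\top Ku=2(1-\alpha)$. We have $\kappa_{k,m}/\kappa_{k-1,m}=1-1/k$ and $\kappa_{k,m}/\kappa_{k,m-1}=1-1/m^2$. Minimality therefore gives
$$\alpha\le\min\{1/k,\ 1/m^2\}.$$

**Solving the first equation.** Let $v$ be a probability vector on the labels $1,\dots,km-1$, and let $u=(1-q)e_0+qv$. Let $q'\le q$ be the mass of $u$ outside state $0$. By (3),
$$u^\top Ku\le2-2q(1-q)-2q'(1-q').\tag{7}$$
Set $\bar q=1/k$ if $m=1$, and $\bar q=1/m$ otherwise.

- If $m\ge2$, then $\alpha\le1/m^2\le\bar q(1-\bar q)$.
- If $m=1$, then $q'=q$ and $\alpha<2\bar q(1-\bar q)$. This follows from $\alpha\le1/k$ when $k\ge3$, and from $h<1$ when $k=2$.

So the convex quadratic $q\mapsto u^\top Ku$ equals $2$ at $0$ and is at most $2(1-\alpha)$ at $\bar q$. Let $q=q(v)\in(0,\bar q]$ be the smaller solution of $u^\top Ku=2(1-\alpha)$. It is continuous in $v$, and (7) gives
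$$q(1-q)+q'(1-q')\le\alpha,\qquad q'\le q\le\tfrac12.\tag{8}$$

**Positivity of $g_j$.** We claim that $2q'<\kappa$. If $m=1$, then $q'=q<1/k=\kappa/2$. If $m\ge2$, then (8) gives $q'\le2q'(1-q')\le\alpha\le1/m^2$. Hence
$$2q'\le\frac{\alpha}{1-q'}\le\frac1{k(1-1/m^2)}<\frac{1+1/m}k=\kappa.$$
In particular, $q'<1/k$. Now (4) yields
$$g_j\ge\kappa-2q'>0\quad(1\le j<k),\qquad g_j\ge1/m-q\quad(k\le j<km).$$
So $g_j>0$ and $u_j<u_0$ for all $j\ne0$, unless $q=\bar q$. By (8), that exception forces $m=2$, $\alpha=1/4$ and $q'=0$. In that case $k\ge2$, because $h<1$, and $v=e_k$.

**Solving the remaining equations.** Define $r_j(v)=g_j(u)/\ln(u_0/u_j)$, with $r_j=0$ when $v_j=0$. Away from the exceptional point, $r_j$ is continuous, and it is positive exactly when $v_j>0$.

Near the exceptional point, put $d=\frac12-q>0$. Then (8) gives $q'\le2d^2$, so $g_k=d+O(d^2)$ and $\ln(u_0/u_k)=4d+O(d^2)$. Setting $r_k(e_k)=1/4$ therefore preserves both properties.

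The sets $X_j=\{v:r_j(v)=\max_ir_i(v)\}$ are closed, and every $v$ lies in $X_j$ for some $j\in\operatorname{supp}v$. By the Knaster–Kuratowski–Mazurkiewicz lemma, closed sets with this covering property have a common point. There all the $r_j$ are equal and positive. So $v$ has full support and is not exceptional, and $\tau_*=1/r_j$ satisfies the claim. ∎
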